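\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}

\title{A Short Accuracy Analysis of the Distributed,\\
Differentially Private Entropy Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy protects individuals by adding noise, and an analyst needs to know how much accuracy this costs. The thesis \emph{Data Analytics with Differential Privacy} by Digalakis studies this cost for distributed and for streaming data.

In the distributed model, its main theoretical result gives the bias and the mean squared error of the entropy of a noisy histogram. We derive both from one exact identity and two elementary lemmas, without sixth moments or mixed moments. The bias bound comes out with one error term fewer. The statement on the mean squared error is false if its hypothesis on the variance is read literally. We prove it in the sense in which the thesis uses that hypothesis, and in every other case in which it is true.

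In the streaming model, we add a short proof of the accuracy guarantees of the thesis's Optimal Bernoulli Density Estimator, and we correct the scale of its output noise.
\end{abstract}

\section{Introduction}
Suppose that several hospitals want to fit one Bayesian Network to their records without disclosing them. Each hospital can publish noisy frequency tables. An analyst then adds up the tables and scores the candidate networks by entropies computed from the sums. The method is useful when these entropies are about as accurate as they would be without noise. Theorems 3.5 and 3.6 of Digalakis \cite{D} say when this happens. We regard this pair as the main result of \cite{D}.

The proof in \cite{D} tabulates the moments of the noisy counts up to order six. It then expands the entropy twice, squares one expansion, and bounds the six resulting terms through mixed moments of different cells.

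We instead measure the error of each cell \emph{relative} to its probability. The error of the entropy is then exactly a linear term plus an average of one fixed function of the relative errors. Taking the expectation of this identity gives the bias. Taking its $L^2$ norm gives the mean squared error, and the triangle inequality lets us treat the cells one at a time.

\subsection*{Organization \& Contributions}
In \textbf{Section 2}, we recall the privacy definitions.

In \textbf{Section 3}, we treat the entropy estimator.
\begin{itemize}
\item[-] We prove a bound on its bias and mean squared error that holds for all values of the parameters (Theorem \ref{main}). The two theorems of \cite{D} follow by substitution (Theorems \ref{bias} and \ref{mse}). The whole proof is in Section \ref{accuracy} and quotes no result on entropy estimation.
\item[-] We show separately that our condition for the mean squared error is necessary, so no true case of the original statement is lost (Section \ref{discussion}).
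\end{itemize}

In \textbf{Section 4}, which is independent of Section 3, we treat the streaming algorithm that \cite{D} recommends. In \textbf{Section 5}, we conclude.

\section{Differential Privacy}
A randomized algorithm is \emph{$\eps$-differentially private} if passing to an adjacent input multiplies the probability of any set of outputs by at most $e^{\eps}$. The $\mathrm{Laplace}(0,b)$ distribution has density $e^{-|x|/b}/(2b)$, variance $2b^2$ and fourth moment $24b^4$. If a statistic changes by at most $\Delta$ in $\ell_1$ norm between adjacent inputs, then adding independent $\mathrm{Laplace}(0,\Delta/\eps)$ noise to its coordinates makes it $\eps$-differentially private \cite{DMNS}.

A streaming algorithm is \emph{$\eps$-pan-private} against one intrusion \cite{DNPRY} if its state at the intrusion and its final output are jointly $\eps$-differentially private. The intrusion may occur at any time and splits the stream into a prefix and a suffix. Two inputs are adjacent if their prefixes and their suffixes agree after all occurrences of one user are deleted.

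\section{Distributed Entropy Estimation with Differential Privacy}
There are $n$ independent records with $N$ attributes, divided among $M$ data holders. Fix $k+1$ of the attributes. Their joint distribution is $\mathbf p=(p_1,\dots,p_d)$, where $d\ge2$ and $\pmin=\min_i p_i>0$. Its entropy is $H=-\sum_i p_i\log p_i$, with natural logarithms. Let $c_i$ be the total number of records in cell $i$.

In the algorithm Sharing the Noisy Sufficient Statistics of \cite{D}, holder $j$ adds independent noise $\eta_i^{(j)}\sim\mathrm{Laplace}(0,b)$ to its count of cell $i$, where $b=2\binom{N}{k+1}/\eps$. The estimator analyzed there is
\[
\tilde H=-\sum_{i=1}^d\tilde p_i\log|\tilde p_i|,
\qquad
\tilde p_i=\frac1n\Big(c_i+\sum_{j=1}^M\eta_i^{(j)}\Big),
\]
with $0\log0=0$. The absolute value is ours. The analysis in \cite{D} neither clips nor renormalizes $\tilde p_i$, and it leaves the logarithm of a negative entry undefined. We take its real part, and we discuss clipping in Section \ref{discussion}.

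\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Table of notations}
\begin{tabular}{|l||l|}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline\hline
$\nu=2Mb^2$ & Variance of the total noise in one count\\ \hline
$\sigma^2=\sum_i p_i\log^2p_i-H^2$ & Variance of $\log p_\xi$ for $\xi\sim\mathbf p$\\ \hline
$u_i=\tilde p_i/p_i-1$ & Relative error of cell $i$\\ \hline
$s_i=\frac{1}{np_i}+\frac{1+\nu}{(np_i)^2}$ & Upper bound on its variance\\ \hline
$B=\frac{d-1}{n}+\frac{\nu}{n^2}\sum_i\frac1{p_i}$ & Twice the leading term of the absolute bias\\ \hline
$V=\frac{\sigma^2}{n}+\frac{\nu}{n^2}\sum_i(1+\log p_i)^2$ & Variance of the linear part of the error\\ \hline
\end{tabular}
\end{table}

We write $\|Y\|=(\E Y^2)^{1/2}$. In asymptotic statements $n\to\infty$, and every other parameter may depend on $n$. The privacy budget enters our proofs only through
\begin{equation}\label{nu}
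\nu\le 8MN^{2k+2}/\eps^2 .
\end{equation}
Setting $\nu=0$ gives the non-private empirical entropy $\hat H$.

\subsection{Entropy Estimation with and without Privacy}
Basharin \cite{Bas} and Harris \cite{Har} expand the bias and variance of $\hat H$ for a fixed distribution, and \cite{D} follows their method. Paninski \cite{Pan} and Miao and Yu \cite{MY} allow growing alphabets. They split $H-\hat H$ into a linear term and a relative entropy, which they bound by the $\chi^2$ divergence. Wu and Yang \cite{WY} and Jiao et al.\ \cite{JVHW} determine the worst-case risk of $\hat H$ up to constants.

Under privacy constraints, Acharya et al.\ \cite{AKSZ} add noise to the entropy estimate itself. Issartel \cite{Iss} obtains minimax rates in the local model, using a clipped plug-in estimator in which every record is perturbed. Hillebrand et al.\ \cite{HIPS} remove the bias caused by discrete Laplace noise through post-processing. We know of no proof of the two theorems considered here other than the one in \cite{D}.

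Our approach borrows from the non-private work. Identity \eqref{identity} below is the decomposition just mentioned (see \cite[Eq.~(4.1)]{MY}), extended to vectors that may have negative entries and need not sum to one. Bounding $x\log x$ globally by polynomials is also a standard device there (see, e.g., \cite{WY}). Our contribution is to show that these two devices suffice for the noisy histogram.

\subsection{Accuracy Analysis}\label{accuracy}
We need one lemma from calculus and one on moments.

\begin{lemma}\label{calculus}
Let $\psi(u)=(1+u)\log|1+u|-u$. There is an absolute constant $C$ such that, for all real $u$,
\[
|\psi(u)|\le Cu^2,\qquad
\Big|\psi(u)-\frac{u^2}2\Big|\le C|u|^3,\qquad
\Big|\psi(u)-\frac{u^2}2+\frac{u^3}6\Big|\le Cu^4 .
\]
\end{lemma}
\begin{proof}
Divide each left side by the power of $|u|$ on its right. The quotient is continuous for $u\ne0$ and tends to $0$ as $|u|\to\infty$. It is bounded near $0$, where $\psi(u)=u^2/2-u^3/6+O(u^4)$.
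\end{proof}

\begin{lemma}\label{moments}
For real $a_1,\dots,a_d$, let $Y=\sum_i a_i(\tilde p_i-p_i)$ and $W=a_\xi-\E a_\xi$, where $\xi\sim\mathbf p$. Then $\E Y=0$ and
\[
\E Y^2=\frac{\E W^2}{n}+\frac{\nu}{n^2}\sum_i a_i^2,\qquad
\E Y^3=\frac{\E W^3}{n^2},\qquad
\E Y^4\le\frac{\E W^4}{n^3}+6(\E Y^2)^2 .
\]
\end{lemma}
\begin{proof}
$Y$ is a sum of independent centered terms $Y_l$, namely $n$ copies of $W/n$ and the Laplace variables $a_i\eta_i^{(j)}/n$. For such a sum, second and third moments add, and
\[
\E Y^4=3(\E Y^2)^2+\sum_l\big(\E Y_l^4-3(\E Y_l^2)^2\big).
\]
A Laplace term has third moment $0$ and contributes $3(\E Y_l^2)^2$ to the last sum. These contributions total at most $3(\E Y^2)^2$.
\end{proof}

The next theorem controls the bias and the mean squared error together.

\begin{thm}\label{main}
For all values of the parameters, with absolute implied constants,
\[
\E[H-\tilde H]=\frac B2+O\Big(\sum_i p_is_i^2\Big),
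\qquad
\|H-\tilde H\|=\sqrt V+O\Big(\sum_i p_is_i\Big).
\]
\end{thm}
\begin{proof}
Substituting $\tilde p_i=p_i(1+u_i)$ into $\tilde H$ gives
\begin{equation}\label{identity}
H-\tilde H=L+R,\qquad
L=\sum_i(1+\log p_i)(\tilde p_i-p_i),\qquad
R=\sum_i p_i\,\psi(u_i).
\end{equation}
By Lemma \ref{moments}, $\E L=0$ and $\E L^2=V$. Apply the same lemma to $Y=u_i$. Here $W$ is $W_i=\mathbf 1(\xi=i)/p_i-1$, which satisfies $\E W_i^2=(1-p_i)/p_i$ and $|W_i|\le1/p_i$. Hence
\[
\E u_i^2=\frac{1-p_i}{np_i}+\frac{\nu}{(np_i)^2}\le s_i,\qquad
|\E u_i^3|\le\frac1{(np_i)^2}\le s_i^2,\qquad
\E u_i^4\le\frac1{(np_i)^3}+6s_i^2\le7s_i^2 .
\]
Lemma \ref{calculus} now gives $\E\psi(u_i)=\frac12\E u_i^2+O(s_i^2)$ and $\|\psi(u_i)\|=O(s_i)$. The first claim follows because $\sum_i p_i\E u_i^2=B$. The second follows from the triangle inequality:
\[
\big|\,\|L+R\|-\|L\|\,\big|\le\|R\|\le\sum_i p_i\|\psi(u_i)\| .\qedhere
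\]
\end{proof}

It remains to substitute the hypotheses of \cite{D}. We begin with the bias.

\begin{thm}[Theorem 3.5 of \cite{D}]\label{bias}
If $Mb^2$ is bounded away from zero (in \cite{D} it tends to infinity), then
\[
|\E[\tilde H-H]|=\frac{d-1}{2n}
+O\Big(\frac{dMb^2}{\pmin n^2}+\frac{dM^2b^4}{\pmin^3n^4}\Big).
\]
If $\pmin=\omega(1/n)$ and $\eps=\omega\big(\sqrt{M/(\pmin n)}\,N^{k+1}\big)$, then $\tilde H$ and $\hat H$ both have bias $-(1+o(1))\frac{d-1}{2n}$.
\end{thm}
\begin{proof}
Using $p_i\ge\pmin$ in Theorem \ref{main},
\[
\E[H-\tilde H]=\frac{d-1}{2n}
+\frac dn\,O\Big(\frac{1+\nu}{n\pmin}+\frac{(1+\nu)^2}{(n\pmin)^3}\Big).
\]
In the first case $1+\nu=O(Mb^2)$. In the second, $n\pmin\to\infty$ and \eqref{nu} gives $1+\nu=o(n\pmin)$, which also holds for $\nu=0$.
\end{proof}

The bound in \cite{D} has a third error term, $dMb^2/(\pmin^2n^3)$, which is therefore not needed.

We turn to the mean squared error. Theorem 3.6 of \cite{D} assumes
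\begin{equation}\label{hyp}
\pmin=\omega(1/\sqrt n),\qquad
\eps=\omega\big(\sqrt{M/n}\;N^{k+1}|\log\pmin|\big),
\end{equation}
together with $\pmin<e^{-2}$ and ``$\sigma^2=O(d^2)$''. Its conclusion is that $\tilde H$, like $\hat H$, satisfies
\begin{equation}\label{goal}
\E(\tilde H-H)^2=\frac{\sigma^2}{n}+o\Big(\frac{\sigma^2}{n}\Big).
\end{equation}
As an upper bound, the hypothesis on $\sigma^2$ is vacuous, since $\sigma^2\le\sum_i p_i\log^2p_i\le d$. Read in that way, the statement fails for uniform $\mathbf p$, where $\sigma=0$. The proof in \cite{D} uses the hypothesis in the sense $\sigma^2=\Theta(d^2)$. Part (a) below proves that version. Part (b) proves all the remaining true cases, as Proposition \ref{converse} will show.

\begin{thm}[Theorem 3.6 of \cite{D}]\label{mse}
Assume \eqref{hyp}. The following hold for $\tilde H$, and the same conclusions hold for $\hat H$.
\begin{itemize}
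\item[(a)] $\E(\tilde H-H)^2=\sigma^2/n+o(d^2/n)$. In particular, \eqref{goal} holds if $\sigma^2=\Theta(d^2)$, and so for every fixed non-uniform $\mathbf p$.
\item[(b)] \eqref{goal} holds whenever
\begin{equation}\label{cond}
V=(1+o(1))\,\sigma^2/n\qquad\text{and}\qquad B=o(\sigma/\sqrt n).
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
(a) By \eqref{nu} and \eqref{hyp}, $\nu\log^2\pmin=o(n)$. Since $\pmin\le\frac12$, we have $\nu=o(n)$ and $|1+\log p_i|\le3|\log\pmin|$. Thus
\[
V=\frac{\sigma^2}{n}+o\Big(\frac dn\Big),\qquad
\sum_i p_is_i\le\frac dn+\frac{(1+\nu)d}{n^2\pmin}=o\Big(\frac d{\sqrt n}\Big).
\]
Theorem \ref{main} gives $\|\tilde H-H\|=(\sigma+o(d))/\sqrt n$. Square this and use $\sigma\le d$.

(b) Once $n\pmin\ge1$,
\begin{equation}\label{fourB}
\sum_i p_is_i\le\frac{2d}n+\frac{\nu}{n^2}\sum_i\frac1{p_i}\le4B .
\end{equation}
So $\|\tilde H-H\|=\sqrt V+O(B)=(1+o(1))\sigma/\sqrt n$.

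Both arguments remain valid when $\nu$ is lowered to $0$.
\end{proof}

\subsection{Discussion}\label{discussion}
The proof of the main result is complete. We now check that nothing was lost by imposing \eqref{cond} or by our treatment of negative entries.

\begin{prop}\label{converse}
Under \eqref{hyp}, $\E(\tilde H-H)^2\ge(1-o(1))(V+B^2/4)$. Hence \eqref{goal} holds if and only if \eqref{cond} does.
\end{prop}
\begin{proof}
We have $\max_i s_i\to0$, because $1+\nu=o(n)$ and $n\pmin^2\to\infty$. By Theorem \ref{main} and \eqref{fourB}, $\E R=(\frac12+o(1))B$. Since $\E(L+R)^2\ge V+(\E R)^2+2\E[LR]$, it suffices to show that $\E[LR]=o(\sqrt V B)$.

Let $W=\log p_\xi+H$ be the variable attached to $L$ in Lemma \ref{moments}. Pointwise $W^2\le\sigma^2/\pmin$, so $\E L^4\le\sigma^4/(n^3\pmin)+6V^2\le7V^2$ for large $n$. H\"older's inequality then gives $\E|Lu_i^3|\le7\sqrt V s_i^{3/2}$. Next, apply the third-moment formula to $tL+u_i$ and compare the coefficients of $t$. Together with the Cauchy--Schwarz inequality, this gives
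\[
|\E[Lu_i^2]|=\frac{|\E[WW_i^2]|}{n^2}\le\frac{\sigma}{n^2p_i^{3/2}}\le\sqrt V s_i^{3/2}.
\]
By the middle inequality of Lemma \ref{calculus} and by \eqref{fourB},
$\E[LR]=O\big(\sqrt V\sum_i p_is_i^{3/2}\big)=o(\sqrt VB)$.

The equivalence follows from this lower bound, $V\ge\sigma^2/n$, and Theorem \ref{mse}(b).
\end{proof}

\noindent\textbf{Example.}
Keeping $\sigma$ away from zero does not rescue the literal statement. Fix $M,N,k$, let $d\sim n^{1/4}$ be even, and let $\eps=\sqrt{d/n}$. Give half of the cells probability $\frac1{2d}$ and the others $\frac3{2d}$. Then \eqref{hyp} holds and $\sigma^2=\frac3{16}\log^23$. However, $\nu=\Theta(n/d)$, so $V=\Theta(\log^2(d)/n)$ and \eqref{goal} fails.

\medskip
\noindent\textbf{Clipping.}
Suppose that negative entries are replaced by $0$. Then \eqref{identity} holds with $\psi(u_i)$ replaced by $-u_i-(1+u_i)\log p_i$ when $u_i<-1$. This is at most $|u_i|\log(e/p_i)$ in absolute value. So Lemma \ref{calculus} and Theorem \ref{main} hold with an extra factor $\log(e/\pmin)$ in the error terms. The factor is harmless for fixed $\mathbf p$. It is also harmless in Theorem \ref{mse}(a), where $\log(e/\pmin)=O(\log n)$ and $\nu\log(e/\pmin)=o(n)$.

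The general bias bound of \cite{D}, on the other hand, is false for the clipped estimator. Take $\mathbf p$ uniform, $M=1$ and $b=n/d$, and let $n\to\infty$ with $d$ fixed. Each $u_i$ is then a $\mathrm{Laplace}(0,1)$ variable plus a term that vanishes in $L^2$. The absolute bias tends to $(\log d)/(2e)+O(1)$, while the bound of \cite{D} is $O(1)$ uniformly in $d$. This is why we use $\log|\tilde p_i|$.

\section{Pan-Private Stream Density Estimation}
The density $\rho$ of a stream is the fraction of the users in a universe $\mathcal U$ that occur in it. Dwork et al.\ \cite{DNPRY} estimate it by sampling and randomized response. The Optimal Bernoulli Density Estimator \cite{D,DKG} retunes their algorithm. With $0<\eps\le\frac12$ and $\tau=\tanh(\eps/2)\le\eps/2$, it runs as follows.
\begin{itemize}
\item[-] Choose a uniformly random set $\mathcal M\subseteq\mathcal U$ of $m$ users.
\item[-] For each $v\in\mathcal M$, draw a bit $y_v\sim\mathrm{Bernoulli}(\frac{1-\tau}2)$. Whenever $v$ occurs, redraw it from $\mathrm{Bernoulli}(\frac{1+\tau}2)$.
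\item[-] Output $\tilde\rho=(\bar y-\frac{1-\tau}2)/\tau+\mathrm{Laplace}(0,\gamma)$, where $\bar y$ is the mean of the final bits.
\end{itemize}

\subsection{Privacy Analysis}
\begin{thm}
With $\gamma=1/(\eps\tau m)$, the estimator is $2\eps$-pan-private.
\end{thm}
\begin{proof}
Given $\mathcal M$, the bits are independent, and adjacent inputs change the law of at most one of them. Since $(1+\tau)/(1-\tau)=e^{\eps}$, the state is $\eps$-differentially private. Given the state, we can couple the two runs so that their final bits differ in at most one place. The noiseless outputs then differ by at most $1/(\tau m)$, so the output costs a further factor of at most $e^{\eps}$.
\end{proof}

Theorem 4.4 of \cite{D} claims this for $\gamma=1/(\eps m)$, which is too small. Compare the stream $(v)$ with the empty stream, with an intrusion at the start that finds $v\in\mathcal M$ and $y_v=0$. For large $z$, the two conditional probabilities of $\tilde\rho>z$ have ratio
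\[
\tfrac{1-\tau}2+\tfrac{1+\tau}2\,e^{\eps/\tau}>e^2/2>e^{2\eps}.
\]

\subsection{Accuracy Analysis}
The next theorem covers both choices of $\gamma$. For $\gamma=1/(\eps m)$ it implies Theorems 4.5 and 4.6 of \cite{D}.

\begin{thm}
Given $\mathcal M$, the output is an unbiased estimate of the fraction of $\mathcal M$ that occurs, with mean squared error $\frac{1-\tau^2}{4m\tau^2}+2\gamma^2$. If $\gamma\le1/(\eps\tau m)$ and $0<\alpha\le1$, then, over all the randomness of the algorithm,
\[
\Prob(|\tilde\rho-\rho|\ge\alpha)\le3e^{-m\tau^2\alpha^2/2}.
\]
So $m=O(\eps^{-2}\alpha^{-2}\log\frac1\beta)$ users suffice for error probability $\beta\le\frac12$.
\end{thm}
\begin{proof}
Let $\pi_v=\frac{1+\tau}2$ if $v$ occurs and $\pi_v=\frac{1-\tau}2$ otherwise. Given $\mathcal M$, the final bits are independent, with means $\pi_v$ and variance $(1-\tau^2)/4$. This proves the first claim.

For the second, we compare with sampling with replacement, as Hoeffding does \cite{Hoe}. The average of $\pi_v$ over $\mathcal U$ is $\pi=\frac{1-\tau}2+\tau\rho$. Maclaurin's inequality says that, for a finite list of nonnegative numbers, the product of $m$ entries drawn without replacement has expectation at most the $m$-th power of the mean of the list. By this and Hoeffding's lemma, for all real $t$,
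\[
\E e^{tm\bar y}=\E\prod_{v\in\mathcal M}(1-\pi_v+\pi_ve^t)
\le(1-\pi+\pi e^t)^m\le e^{m(t\pi+t^2/8)} .
\]
Markov's inequality with $t=\pm2\tau\alpha$ gives $\Prob(|\bar y-\pi|\ge\tau\alpha/2)\le2e^{-m\tau^2\alpha^2/2}$. The output noise reaches $\alpha/2$ in absolute value with probability $e^{-\alpha/(2\gamma)}\le e^{-m\tau^2\alpha^2/2}$. Add the two bounds.
\end{proof}

\section{Conclusions \& Future Work}
The bias and the mean squared error of the distributed entropy estimator both follow from identity \eqref{identity} and a fourth-moment bound for a single cell. Under \eqref{hyp}, the mean squared error is asymptotic to $\sigma^2/n$ exactly when \eqref{cond} holds.

A natural next step is to treat the estimator that divides the noisy counts by their noisy total. Its linear noise term has coefficients $\log p_i+H$ in place of $1+\log p_i$, so it may tolerate more noise when $\mathbf p$ is close to uniform.

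\end{document}
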